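\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}
\newcommand{\abs}[1]{\lvert {#1} \rvert}
\newcommand{\NP}{\textup{\textsf{NP}}}
\renewcommand{\P}{\textup{\textsf{P}}}
\newcommand{\opt}{\mathrm{opt}_p}
\newcommand{\A}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\Omeg}{\bm{\Omega}}
\newcommand{\omeg}{\bm{\omega}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\e}{\bm{e}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
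\newtheorem{remark}{Remark}

\begin{document}

\title{PROJECTING BINARY SIGNALS ONTO THE COSPARSE SET OF A TERNARY
  MATRIX HAS A SHARP HARDNESS THRESHOLD FOR $0<p\leq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Tillmann, Gribonval and Pfetsch proved that, for integer $p>1$, the
  $\ell_p$-projection onto the $k$-cosparse set of a ternary matrix is
  \NP-hard even for a binary signal with a single one. They left open
  the range $0<p\leq1$. We show that their statement fails throughout
  this range unless $\P=\NP$, and that a sharp threshold $c_p$ takes its
  place. For ternary matrices and binary signals with $s$ ones, the
  projection is computable in polynomial time if $s<c_p$. If $s>c_p$, it
  is strongly \NP-hard, with approximation threshold exactly
  $(s/c_p)^{1/p}$. We prove that $c_1=1$, that $2<c_{1/2}<3$, and that
  $c_p\sim 2/(p\ln(1/p))$ as $p\to0$. For $p>1$, we show that the
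  original theorem improves to inapproximability within
  $(1-\varepsilon)n^{1-1/p}$ in dimension $n$, while the factor
  $n^{1-1/p}$ is attainable.
\end{abstract}

\section{Introduction}\label{sect:intro}

Compressed sensing recovers a signal from few linear measurements by
exploiting a low-dimensional model. In the \emph{cosparse analysis model}
\cite{NDEG13}, one is given an operator $\Omeg\in\Q^{r\times n}$ and
considers the vectors $\z$ for which $\Omeg\z$ has at most $k$ nonzero
entries. As in \cite{TGP14}, we call these vectors \emph{$k$-cosparse}.
Greedy recovery methods for this model \cite{GNEGD14} repeatedly replace
a signal $\omeg$ by a nearby $k$-cosparse vector, which leads to the
projection problem
\begin{equation}\label{prob:Proj}
  \min_{\z\in\R^n}\,\{\,\norm{\omeg-\z}_p \,:\, \norm{\Omeg\z}_0\leq k\,\}.
  \tag{$k$-CoSP$_p$}
\end{equation}

Tillmann, Gribonval and Pfetsch \cite[Theorem~1]{TGP14} proved
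\eqref{prob:Proj} strongly \NP-hard for integer $p>1$ and for $p=\infty$.
Their instances are very restricted: $\Omeg$ is \emph{ternary} (entries
$0,\pm1$) or even \emph{bipolar} (entries $\pm1$), and $\omeg$ is a
binary vector with a single one. They observed that their reduction
breaks down for $0<p\leq1$, and asked for the complexity in that range.
They also asked how well the projection can be approximated; see
\cite[Section~4]{GNEGD14} for the same question when $p=2$.

The closest earlier result for $0<p<1$ is due to Ge, Jiang and Ye
\cite{GJY11}, who proved that
\begin{equation}\label{prob:Pp}
  \min\,\{\,\norm{\x}_p^p \,:\, \A\x=\bb\,\}\tag{${\rm P}_p$}
\end{equation}
is strongly \NP-hard; penalized variants are treated in \cite{CGWWYY17}.
One can write \eqref{prob:Pp} as a cosparse projection by repeating the
rows of $\A$ more than $k$ times and taking any solution of $\A\x=\bb$
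as the signal. Thus \NP-hardness for \emph{unrestricted} data and $p<1$
follows from \cite{GJY11}. This says nothing about the restricted
instances of \cite{TGP14}, although one might expect a nonconvex
objective to make them only harder.

Our main result is that the opposite happens. For ternary operators and
integer signals, the problem is easy when the optimal value of
$\norm{\omeg-\z}_p^p$ is at most a fixed number below a constant $c_p$,
and it is \NP-hard for every bound above $c_p$. The constant tends to
infinity as $p\to0$, and we determine its growth, including the leading
coefficient. The same reduction gives the approximation threshold for the
instances of \cite{TGP14} when $p>1$, and the same constant governs
\eqref{prob:Pp} with ternary $\A$ and integer $\bb$.

\section{Complexity Thresholds for Cosparse Projection}\label{sect:result}

For $p<\infty$, let $\opt$ denote the $p$-th power of the optimal value
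of \eqref{prob:Proj}. A \emph{$\rho$-approximation} is a $k$-cosparse
$\z$ for which $\norm{\omeg-\z}_p$ is at most $\rho$ times the optimal
value.

Call a vector $\bd\in\R^m$ \emph{rigid} if $\A\bd\in\Z^m$ for some
nonsingular ternary $m\times m$ matrix $\A$. For $0<p\leq1$, define
\begin{equation}\label{eq:cp}
  c_p:=\inf\Big\{\,\norm{\bd}_p^p+\frac{\abs{d_j}^p}{2^p-1}\;:\;
  \bd\text{ rigid, of any length},\ d_j\neq0\,\Big\}.
\end{equation}
The second summand is the cost of appending $d_j/2,d_j/4,\dots$ to $\bd$.
Informally, $c_p$ is the least price at which ternary equations can turn
integers into arbitrarily small nonzero numbers. Most of this section is
concerned with the following two theorems.

\begin{theorem}\label{thm:main}
  Fix real numbers $0<p\leq1$ and $\gamma>0$.
  \begin{enumerate}
  \item[(a)] If $\gamma<c_p$, there is a polynomial-time algorithm which,
    given a ternary $\Omeg$, a signal $\omeg\in\Z^n$ and an integer
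    $k\geq0$, returns a minimizer of \eqref{prob:Proj} or correctly
    reports that $\opt>\gamma$.
  \item[(b)] If $\gamma>c_p$, then for every fixed integer $s\geq\gamma$
    it is strongly \NP-hard to distinguish $\opt<\gamma$ from $\opt=s$,
    even when $\Omeg$ is ternary with $r>n$ and $\omeg\in\{0,1\}^n$ has
    exactly $s$ ones.
  \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:value}
  Let $\tau_m:=m^{-m/2}$. For $0<p\leq1$,
  \begin{equation}\label{eq:bounds}
    \sum_{m\geq1}(\tau_m-\tau_{m+1})^p\;\leq\;c_p\;\leq\;\frac1{2^p-1}.
  \end{equation}
  Moreover,
  \[
    c_p=\frac{2+o(1)}{p\ln(1/p)}\qquad\text{as }p\to0.
  \]
\end{theorem}

Two comments precede the proofs.

\begin{remark}\label{rem:values}
  By \eqref{eq:bounds}, we have $c_1=1$, $c_p>1$ for $p<1$, and $c_p<2$
  for $p>\log_2(3/2)\approx0.585$. For $p=1/2$, the terms with $m\geq6$
  sum to at least $\tau_6^{1/2}$ by subadditivity. Hence
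  \[
    2<0.707+0.554+0.360+0.211+0.115+0.068\leq c_{1/2}\leq1+\sqrt2<3.
  \]
  A binary signal with $s$ ones has $\opt\leq s$, because $\z=0$ is
  feasible. So for ternary operators and $p=1$, a signal with two ones is
  already hard to project. For $p=1/2$, two ones are easy and three are
  hard.
\end{remark}

\begin{remark}
  Irrational $p$-th powers cause no difficulty. The algorithm in
  Theorem~\ref{thm:main}(a) uses a finite ordered list of rational
  vectors that depends only on $p$ and $\gamma$. The reduction in (b) uses
  one fixed rigid vector, and its answer can be read off from whether the
  first entry of a minimizer vanishes.
\end{remark}

We need some preparation for the hardness proof. An instance of
\emph{Exact Cover by 3-Sets} (X3C) is a family of $t$ three-element
subsets of a ground set of size $3k$. Deciding whether $k$ of them cover
the ground set is \NP-complete \cite{GJ79}. We encode covers by linear
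equations in the usual way, cf.\ \cite{N95,AK95,ABSS97}, but at a scale
so small that they hardly affect the objective.

For $L\geq1$, let $\bH$ be the ternary $(L+1)\times(L+1)$ matrix for which
$\bH\bv=\delta\e_1$ is the system
\[
  v_1+\dots+v_{L+1}=\delta,\qquad
  v_i-(v_{i+1}+\dots+v_{L+1})=0\quad(1\leq i\leq L).
\]
Its unique solution is $\bv=\delta\h$, where
$\h:=(2^{-1},2^{-2},\dots,2^{-L},2^{-L})$. In particular, $\bH$ is
nonsingular.

\begin{lemma}\label{lem:reduction}
  Suppose we are given an X3C instance, integers $s,L\geq1$ in unary, a
  nonsingular ternary $m\times m$ matrix $\A$, a vector $\bb\in\Z^m$ with
  $\norm{\bb}_\infty\leq s$, and an index $j$ such that
  $\bd:=\A^{-1}\bb$ has $d_j\neq0$. In polynomial time, one can construct
  a ternary $\Omeg$ with $n=s+m+(L+1)+t$ columns and $r>n$ rows such that
  the following hold.
  \begin{enumerate}
  \item[(i)] If there is an exact cover, then
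    $\z^*=(\one_s,\bd,\bv^*,\x^*)$ is $k$-cosparse, where $\bv^*=d_j\h$
    and $\x^*$ is $2^{-L}d_j$ times the indicator vector of the cover.
  \item[(ii)] Otherwise, every $k$-cosparse vector vanishes in its first
    $s$ coordinates.
  \end{enumerate}
  If $\bb$ and all columns of $\A$ other than the $j$-th are binary, then
  $\Omeg$ can be made bipolar by adding $L+t+3$ coordinates. In that case
  (i) and (ii) hold with $\z^*$ extended by
  \begin{equation}\label{eq:ext}
    (-d_j,\,-\bv^*,\,-\x^*,\,\eta^*),\qquad
    \eta^*:=(s\bmod2)-\sum_{i\neq j}d_i .
  \end{equation}
\end{lemma}

\begin{proof}
  Write $\z=(\bu,\y,\bv,\x)\in\R^s\times\R^m\times\R^{L+1}\times\R^t$,
  with $\x$ indexed by the triples $C$. Consider the homogeneous ternary
  equations
  \begin{align}
    u_i-u_{i+1}&=0 &&(1\leq i<s),\label{eq:u}\\
    (\A\y)_i-\operatorname{sgn}(b_i)\,(u_1+\dots+u_{\abs{b_i}})&=0
      &&(1\leq i\leq m),\label{eq:y}\\
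    \bH\bv-y_j\e_1&=0,\label{eq:v}\\
    \textstyle\sum_{C\ni a}x_C-v_{L+1}&=0
      &&(a\text{ in the ground set}).\label{eq:x}
  \end{align}
  Let $\Omeg$ consist of $k+n$ copies of each of these rows, and of one
  row $\z\mapsto x_C$ for each triple $C$. Then $\z$ is $k$-cosparse if
  and only if it satisfies \eqref{eq:u}--\eqref{eq:x} and
  $\norm{\x}_0\leq k$.

  Equations \eqref{eq:u}--\eqref{eq:v} say that
  $(\bu,\y,\bv)=\lambda(\one_s,\bd,d_j\h)$ for some $\lambda\in\R$. This
  gives (i). If $\lambda\neq0$, then $v_{L+1}\neq0$, and by \eqref{eq:x}
  the at most $k$ triples in the support of $\x$ cover the ground set.
  This gives (ii).

  For the bipolar version, first substitute $-u_i$ for $u_i$ for all odd
  $i$. After negating some of the rows \eqref{eq:u}, all coefficients of
  $\bu$ and of the $y_i$ with $i\neq j$ lie in $\{0,1\}$. For every other
  variable $\zeta$, add a variable $\bar\zeta$ and the equation
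  $\zeta+\bar\zeta=0$, and replace each occurrence of $-\zeta$ by
  $\bar\zeta$. All rows are now binary. Add one more variable $\eta$ with
  a zero column, replace every row $\g$ (including the rows for the
  $x_C$) by $\one-2\g$, and add the equation $\one^\top\z=0$. As before,
  repeat every equation $k+n$ times, where $n$ is the new dimension.

  The resulting matrix is bipolar. Every $k$-cosparse vector satisfies
  $\one^\top\z=0$, and on that hyperplane $(\one-2\g)^\top\z=-2\g^\top\z$.
  So the new $k$-cosparse vectors are exactly the old ones, extended by
  $\bar\zeta=-\zeta$ and by the value of $\eta$ that makes the coordinate
  sum zero. For $\z^*$, the substituted variables $u_i$ sum to
  $-(s\bmod2)$, which gives \eqref{eq:ext}. Finally, undo the substitution
  by negating the corresponding columns.
\end{proof}

We record that, for $0<p\leq 1$,
\begin{equation}\label{eq:cost}
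  \norm{(\bv^*,\x^*)}_p^p\leq
  \abs{d_j}^p\Big(\frac1{2^p-1}+(k+1)2^{-Lp}\Big).
\end{equation}

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:main}]
  (a) We first show that some optimal residual is zero or rigid on its
  support. This is the familiar fact that $\ell_p$-minimization has a
  basic optimal solution, cf.\ \cite{GJY11}.

  A minimizer exists, since the feasible set is a finite union of
  subspaces. Choose a minimizer $\z$ for which the support $S$ of
  $\bd:=\omeg-\z$ is smallest, and assume $S\neq\emptyset$. Let $\Lambda$
  be the set of rows on which $\Omeg\z$ vanishes. Suppose that
  $\Omeg_\Lambda\g=0$ for some $\g\neq0$ supported in $S$. Then
  $\z-\lambda\g$ is feasible for every $\lambda$. The function
  $\lambda\mapsto\norm{\bd+\lambda\g}_p^p$ is concave on the largest
  closed interval around $0$ on which no entry changes sign. It is minimal
  at the interior point $0$, hence constant on this interval. The interval
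  has a finite endpoint, where the support is smaller than $S$, a
  contradiction. Thus $\Omeg_{\Lambda,S}$ has independent columns and
  contains a nonsingular $\abs{S}\times\abs{S}$ submatrix $\A$. The vector
  $\A\bd_S$ is a subvector of $\Omeg_\Lambda\bd=\Omeg_\Lambda\omeg$, which
  is integral. So $\bd_S$ is rigid.

  Let $\mathcal D$ be the set of rigid vectors $\bd$ without zero entries
  that satisfy $\norm{\bd}_p^p\leq\gamma$. By \eqref{eq:cp}, \emph{every}
  entry of such a vector obeys $\abs{d_j}^p\geq(2^p-1)(c_p-\gamma)$. Its
  length is therefore at most
  \[
    m_\gamma:=\frac{\gamma}{(2^p-1)(c_p-\gamma)} .
  \]
  For each length there are finitely many ternary matrices $\A$, and the
  integer vector $\A\bd$ has entries of magnitude at most
  $\norm{\bd}_1\leq\gamma^{1/p}$. Hence $\mathcal D$ is a finite set of
  rational vectors that does not depend on the input. Fix an ordering of
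  $\mathcal D$ by nondecreasing $\norm{\cdot}_p$.

  The algorithm returns $\omeg$ if it is feasible. Otherwise it runs
  through $\mathcal D$ in order, places each vector on distinct
  coordinates of $\R^n$ in all of the at most $n^{m_\gamma}$ ways, and
  subtracts the result from $\omeg$. It returns the first $k$-cosparse
  vector found. If $0<\opt\leq\gamma$, a minimizer is among the
  candidates, so the vector returned is a minimizer. If no candidate is
  feasible, then $\opt>\gamma$.

  (b) Fix a rigid $\bd$ and an index $j$ with $d_j\neq0$ and
  $\norm{\bd}_p^p+\abs{d_j}^p/(2^p-1)<\gamma$. Adding an integer to an
  entry preserves rigidity. We may therefore replace each entry of
  magnitude above $1$ by the number in $(0,1]$ congruent to it modulo $1$,
  and assume $\norm{\bd}_\infty\leq1$. If $\A$ witnesses rigidity, then
  $\bb:=\A\bd$ satisfies
  \[
    \norm{\bb}_\infty\leq\norm{\bd}_1\leq\norm{\bd}_p^p<\gamma\leq s .
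  \]
  Given an X3C instance, apply Lemma~\ref{lem:reduction} and set
  $\omeg:=(\one_s,0)$. By \eqref{eq:cost}, a suitable $L=O(\log(k+1))$
  ensures $\opt\leq\norm{\omeg-\z^*}_p^p<\gamma$ whenever an exact cover
  exists. Otherwise, every feasible vector vanishes on the support of
  $\omeg$, so $\opt=s$. All entries of $\Omeg$ and $\omeg$ are $0$ or
  $\pm1$ and $k<r$, so the hardness is strong.
\end{proof}

For Theorem~\ref{thm:value}, we need to know how fast the entries of a
rigid vector can decay. Hadamard's inequality gives a limit.

\begin{lemma}\label{lem:tail}
  Let $a_1\geq\dots\geq a_M>0$ be the magnitudes of the nonzero entries of
  a rigid vector $\bd$. Then $T_m:=a_m+\dots+a_M\geq\tau_m$ for
  $1\leq m\leq M$. Consequently, for $0<p\leq1$,
  \[
    \norm{\bd}_p^p\geq\sum_{m=1}^{M-1}(\tau_m-\tau_{m+1})^p .
  \]
\end{lemma}

\begin{proof}
  Let $\A$ be nonsingular and ternary with $\bb:=\A\bd$ integral. Let $I$
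  index the $m-1$ largest entries of $\bd$ in magnitude, and let $\A_I$
  consist of the corresponding columns. Since $\bd$ is not supported in
  $I$, the integer matrix $(\A_I,\bb)$ has rank $m$. It thus has an
  $m\times m$ minor of magnitude at least $1$. This minor is unchanged if
  we replace $\bb$ by $\bb-\A_I\bd_I$, whose entries have magnitude at
  most $T_m$. Hadamard's inequality yields $1\leq m^{m/2}T_m$.

  For the second claim, put $\beta_m:=\tau_m-\tau_{m+1}$ for $m<M$ and
  $\beta_M:=\tau_M$. The numbers $w_0:=0$ and $w_m:=p\,a_m^{p-1}$ are
  nondecreasing in $m$. Concavity and summation by parts give
  \[
    \sum_{m=1}^M(\beta_m^p-a_m^p)\leq\sum_{m=1}^Mw_m(\beta_m-a_m)
    =\sum_{m=1}^M(w_m-w_{m-1})(\tau_m-T_m)\leq0 .\qedhere
  \]
\end{proof}

Repeated halving falls well short of this rate and only gives
$c_p=O(1/p)$. To approach the rate, we chain together very
ill-conditioned blocks. The single block in the next proof is a variant of
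the anti-Hadamard matrices of Alon and V\~u \cite{AV97}, which build on
work of H\aa stad \cite{H94}. The idea of the block is theirs; we give
the details because we need it in a particular form.

\begin{lemma}\label{lem:fast}
  Let $N=2^\nu$ with $\nu\geq9$, let $R:=(\sqrt N/16)^N$, and let
  $B\geq1$. In time polynomial in $BN$, one can construct a nonsingular
  $\A\in\{0,1\}^{BN\times BN}$ such that $\bd:=\A^{-1}\e_1$ consists of
  blocks $\bd^0,\dots,\bd^{B-1}\in\Q^N$ with
  \[
    \one^\top\bd^l=0\qquad\text{and}\qquad
    0<\norm{\bd^l}_\infty\leq R^{-l}\qquad(0\leq l<B).
  \]
\end{lemma}

\begin{proof}
  Index the coordinates of $\y\in\R^N$ by $\xi\in\{\pm1\}^\nu$. For
  $\alpha\subseteq\{1,\dots,\nu\}$, let
  $\chi_\alpha(\xi):=\prod_{i\in\alpha}\xi_i$ and
  $\hat y_\alpha:=\chi_\alpha^\top\y$, so that
  $\y=\frac1N\sum_\alpha\hat y_\alpha\chi_\alpha$.

  List the sets with at least four elements as $\alpha_1,\dots,\alpha_K$,
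  in order of nondecreasing size, such that
  $\abs{\alpha_i\cap\alpha_{i-1}}=\abs{\alpha_i}-1$ for $i\geq2$. This is
  possible because the revolving-door order \cite{NW78} lists all sets of
  a given size so that consecutive sets differ by one exchange. After
  permuting the ground set, each size class starts with a superset of the
  last set of the preceding class.

  We impose $N-1$ bipolar equations on $\y$. The first ones are
  $\hat y_\alpha=0$ for $\abs{\alpha}\leq3$. Next, for $2\leq i\leq K$,
  write $\alpha=\alpha_i$, $\beta=\alpha_{i-1}$ and $T=\alpha\cap\beta$.
  Let $\g_i$ agree with $\chi_\alpha$ on the subcube
  $\{\xi:\xi_l=1\text{ for all }l\in T\}$ and with $\chi_\beta$ elsewhere,
  and impose $\g_i^\top\y=0$. The subcube has indicator
  $2^{-\abs T}\sum_{S\subseteq T}\chi_S$, so this equation is equivalent to
  \begin{equation}\label{eq:rec}
    \hat y_\alpha=-2^{\abs\alpha-1}\hat y_\beta
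    +\sum_{S\subseteq T}\hat y_{\beta\setminus S}
    -\sum_{\emptyset\neq S\subseteq T}\hat y_{\alpha\setminus S}.
  \end{equation}
  Every set on the right has at most three elements or precedes $\alpha$
  in the list. Hence the solutions form a line, parametrized by
  $\hat y_{\alpha_1}$.

  We claim that on this line
  $\abs{\hat y_{\alpha_i}}\geq2^{\abs{\alpha_i}-2}\abs{\hat y_{\alpha_{i-1}}}$
  for all $i\geq2$. If this holds for the smaller indices, then
  $\sum_{l<i}\abs{\hat y_{\alpha_l}}\leq2\abs{\hat y_\beta}$. This bounds
  each of the two sums in \eqref{eq:rec}, since each runs over distinct
  sets. As $\abs\alpha\geq4$, we obtain
  \[
    \abs{\hat y_\alpha}\geq(2^{\abs\alpha-1}-4)\abs{\hat y_\beta}
    \geq2^{\abs\alpha-2}\abs{\hat y_\beta},
  \]
  which proves the claim. The sum of $\abs\alpha-2$ over all $N$ sets is
  $N\nu/2-2N$, and each set other than $\alpha_2,\dots,\alpha_K$
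  contributes at most $2$. Therefore
  \[
    \abs{\hat y_{\alpha_K}}\geq2^{N\nu/2-4N}\abs{\hat y_{\alpha_1}}
    =R\,\abs{\hat y_{\alpha_1}},\qquad
    \norm{\y}_\infty\leq\tfrac2N\abs{\hat y_{\alpha_K}} .
  \]

  One of the equations is $\hat y_\emptyset=\one^\top\y=0$. Replacing each
  row $\g$ by $(\one+\g)/2$ thus gives an equivalent binary system. Put
  $\ba:=(\one+\chi_{\alpha_K})/2$ and $\tilde{\ba}:=(\one+\chi_{\alpha_1})/2$.
  Every nonzero $\y$ on the line satisfies
  \[
    0<\abs{\tilde{\ba}^\top\y}\leq R^{-1}\abs{\ba^\top\y},\qquad
    \norm{\y}_\infty\leq\abs{\ba^\top\y}.
  \]
  Now impose the $N-1$ binary equations on each block $\bd^l$, and add
  \[
    \ba^\top\bd^0=1,\qquad
    \ba^\top\bd^l+\tilde{\ba}^\top\bd^{l-1}=0\quad(1\leq l<B).
  \]
  These $BN$ equations determine the blocks uniquely, one after another,
  and they give $0<\abs{\ba^\top\bd^l}\leq R^{-l}$. Let $\A$ be their
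  matrix, with the inhomogeneous equation listed first.
\end{proof}

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:value}]
  The vector $\h$ is rigid because $\bH\h=\e_1$. Using $\h$ and its last
  entry in \eqref{eq:cp} and letting $L\to\infty$ gives
  $c_p\leq1/(2^p-1)$.

  Conversely, let $\bd$ be rigid with matrix $\A$, and let $d_j\neq0$.
  Then $(\bd,d_j\h)$ is rigid, with matrix
  \[
    \begin{pmatrix}\A&0\\-\e_1\e_j^\top&\bH\end{pmatrix}.
  \]
  It has more than $L$ nonzero entries, and $\norm{(\bd,d_j\h)}_p^p$ tends
  to $\norm{\bd}_p^p+\abs{d_j}^p/(2^p-1)$ as $L\to\infty$.
  Lemma~\ref{lem:tail} now gives the lower bound in \eqref{eq:bounds}.

  For the asymptotics, write $\mu:=2/(p\ln(1/p))$. We have
  $\tau_{m+1}\leq\tau_m/2$ for all $m$, and $\tau_m^p\geq e^{-m/\mu}$ for
  $m\leq1/p$. Since $\mu\to\infty$ and $p\mu\to0$,
  \[
    c_p\geq2^{-p}\sum_{1\leq m\leq1/p}e^{-m/\mu}=(1-o(1))\mu .
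  \]
  In the other direction, the vector of Lemma~\ref{lem:fast} satisfies,
  for every $B$,
  \begin{equation}\label{eq:U}
    \norm{\bd}_p^p\leq\frac{N}{1-R^{-p}}\leq N+\frac{N}{p\ln R}
    =N+\frac{2}{p\ln(N/256)}=:U_p(N).
  \end{equation}
  Here we used $1/(1-e^{-x})\leq1+1/x$ for $x>0$. Taking a nonzero $d_j$
  in the last block and letting $B\to\infty$ gives $c_p\leq U_p(N)$. For
  small $p$, let $N$ be the largest power of two not exceeding
  $1/(p\ln^2(1/p))$. Then $N=o(\mu)$ and $\ln N\sim\ln(1/p)$, so
  $U_p(N)=(1+o(1))\mu$.
\end{proof}

We can now describe the complexity in terms of the number of ones in the
signal.

\begin{corollary}\label{cor:ones}
  Fix $0<p\leq1$ and an integer $s\geq1$. Consider \eqref{prob:Proj} with
  ternary $\Omeg$ and $\omeg\in\{0,1\}^n$ having exactly $s$ ones.
  \begin{enumerate}
  \item[(a)] If $s<c_p$ or $s=1$, a minimizer can be computed in
    polynomial time.
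  \item[(b)] If $s>c_p$, a $\rho$-approximation can be computed in
    polynomial time for every fixed $\rho>(s/c_p)^{1/p}$. Computing one is
    strongly \NP-hard for every fixed $1\leq\rho<(s/c_p)^{1/p}$.
  \item[(c)] There is a constant $c_p'$, with $c_p'/c_p\to1$ as $p\to0$,
    such that for $s>c_p'$ computing a minimizer is strongly \NP-hard even
    for bipolar $\Omeg$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  (a) For $s<c_p$, use Theorem~\ref{thm:main}(a) with $\gamma=s$. For
  $s=1$, suppose that $\omeg$ is infeasible and $\z$ is feasible. Some row
  of $\Omeg$ then vanishes on $\z$ and takes a nonzero integer value on
  $\omeg$. Hence
  \begin{equation}\label{eq:l1}
    \norm{\omeg-\z}_1\geq1 .
  \end{equation}
  Since $\norm{\cdot}_p\geq\norm{\cdot}_1$, the zero vector is a minimizer.

  (b) For the algorithm, use Theorem~\ref{thm:main}(a) with
  $\gamma=s/\rho^p<c_p$, and return $0$ if it reports $\opt>\gamma$. For
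  hardness, use the instances of Theorem~\ref{thm:main}(b) with
  $\gamma=s/\rho^p>c_p$. If an exact cover exists, a $\rho$-approximation
  $\z$ has $\norm{\omeg-\z}_p^p<s$, so it does not vanish on the support
  of $\omeg$. If none exists, it does.

  (c) Let $c_p':=1+\min_NU_p(N)$, where $N\geq512$ runs over the powers of
  two. The proof of Theorem~\ref{thm:value} shows that $c_p'/c_p\to1$.
  Apply the bipolar version of Lemma~\ref{lem:reduction} to the system of
  Lemma~\ref{lem:fast}, with a minimizing $N$, a nonzero $d_j$ in the last
  block, and $L$ such that $(k+1)2^{-Lp}\leq1$. Then
  $\eta^*=(s\bmod2)+d_j$. By \eqref{eq:ext}, \eqref{eq:cost} and
  \eqref{eq:U}, the signal $\omeg=(\one_s,0)$ satisfies
  \[
    \norm{\omeg-\z^*}_p^p\leq c_p'+\abs{d_j}^p\Big(4+\frac2{2^p-1}\Big).
  \]
  This is less than $s$ for a sufficiently large constant $B$, and we
  conclude as in (b).
\end{proof}

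For $p>1$, spreading the residual evenly over many coordinates makes it
arbitrarily cheap, so a single one suffices for hardness. Quantifying this
shows how far \cite[Theorem~1]{TGP14}, which concerns $s=1$, can be
strengthened. We read $1/\infty$ as $0$.

\begin{corollary}\label{cor:pbig}
  Fix $1<p\leq\infty$, an integer $s\geq1$ and $0<\varepsilon<1$. Let
  $\Omeg$ be ternary, and let $\omeg\in\{0,1\}^n$ have exactly $s$ ones.
  Returning $\omeg$ if it is $k$-cosparse, and $0$ otherwise, gives an
  $s^{1/p}n^{1-1/p}$-approximation. Computing a
  $(1-\varepsilon)s^{1/p}n^{1-1/p}$-approximation is strongly \NP-hard.
  For odd $s$, this holds even for bipolar $\Omeg$.
\end{corollary}

\begin{proof}
  If $\omeg$ is infeasible, \eqref{eq:l1} holds for every feasible $\z$,
  whatever $s$ is. H\"older's inequality gives
  $\norm{\omeg-\z}_p\geq n^{1/p-1}$, whereas $\norm{\omeg}_p=s^{1/p}$.

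  For hardness, apply Lemma~\ref{lem:reduction} with $L=1$ and $j=m$ to
  the system $d_1+\dots+d_m=1$, $d_i-d_m=0$ for $i<m$. Its solution is
  $\bd=\frac1m\one$. For odd $s$, the bipolar version has $\eta^*=1/m$.
  In both versions $n=m+O(s+t)$, so a polynomially large $m$ ensures
  $m>(1-\varepsilon)n$. Let $\omeg=(\one_s,0)$. If an exact cover exists,
  all entries of $\omeg-\z^*$ have magnitude at most $1/m$, and the
  optimal value is at most $n^{1/p}/m<n^{1/p-1}/(1-\varepsilon)$. An
  approximation with the stated factor then has distance less than
  $s^{1/p}$ from $\omeg$. So it is nonzero on the support of $\omeg$ if
  and only if an exact cover exists.
\end{proof}

If the restriction on the signal is dropped, Lemma~\ref{lem:fast} shows
that the thresholding rule of \cite[Section~4.1]{GNEGD14} has essentially
the best possible worst-case exponent.

\begin{corollary}\label{cor:general}
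  Fix $0<p\leq\infty$ and $0<\varepsilon<1/2$. For ternary $\Omeg$ and
  arbitrary $\omeg\in\Q^n$, an $n^{n/2+1+1/p}$-approximation can be
  computed in polynomial time. Computing an
  $n^{(1/2-\varepsilon)n}$-approximation is \NP-hard, even for bipolar
  $\Omeg$.
\end{corollary}

\begin{proof}
  We may assume $k<r$. Let $\Lambda$ index the $r-k$ entries of
  $\Omeg\omeg$ of smallest magnitude, and let $\theta$ be the largest of
  these magnitudes. Every feasible $\z$ is annihilated by a row $i$ with
  $\abs{(\Omeg\omeg)_i}\geq\theta$. Hence
  $\norm{\omeg-\z}_p\geq\norm{\omeg-\z}_\infty\geq\theta/n$. By Cramer's
  rule and Hadamard's inequality, a basic solution of
  $\Omeg_\Lambda\bd=\Omeg_\Lambda\omeg$ has
  $\norm{\bd}_\infty\leq n^{n/2}\theta$. Return $\omeg-\bd$.

  For hardness, apply the bipolar version of Lemma~\ref{lem:reduction},
  with $s=L=1$, to the system of Lemma~\ref{lem:fast}. Take $N\geq2t+7$
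  and a nonzero $d_j$ in the last block, so that
  $n=BN+2t+7\leq(B+1)N$. Let $\omeg:=(1,\bd,0,\dots,0,1)$, which has
  polynomial encoding length. If an exact cover exists, then
  $\norm{\omeg-\z^*}_\infty\leq\abs{d_j}$, and the optimal value is at
  most $n^{1/p}R^{1-B}$. Otherwise every feasible vector has first entry
  $0$, and the optimal value is at least $1$. For fixed $B$ and
  $N\to\infty$, the logarithm of this gap is at least
  $\frac{B-1}{B+1}(\frac12-o(1))\,n\ln n$. It remains to choose $B$ and
  the minimum size of $N$ large enough in terms of $\varepsilon$ and $p$.
\end{proof}

\begin{remark}
  The hardness statements in
  Corollaries~\ref{cor:ones}--\ref{cor:general} persist if the algorithm
  may return a vector with $\norm{\Omeg\z}_0\leq Dk$, for any fixed
  integer $D$, while being compared with the best $k$-cosparse vector.
  Indeed, for every fixed $D$ it is \NP-hard to distinguish set systems
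  that have an exact cover by $k$ sets from those that have no cover by
  $Dk$ sets (\cite{BGLR93}; see \cite{ABSS97}). Use this problem instead
  of X3C in Lemma~\ref{lem:reduction}, and repeat each equation $Dk+n$
  times. Then (ii) holds for all $Dk$-cosparse vectors.
\end{remark}

Finally, $c_p$ is also the threshold for ordinary $\ell_p$-minimization
with ternary equations. This refines the hardness result of \cite{GJY11}.

\begin{corollary}\label{cor:lp}
  Fix rational numbers $0<p<1$ and $\gamma>0$. Deciding whether
  \eqref{prob:Pp}, with ternary $\A$ and integer $\bb$, has a solution of
  value at most $\gamma$ is in \P{} if $\gamma<c_p$, and is strongly
  \NP-hard if $\gamma>c_p$.
\end{corollary}

\begin{proof}
  For $\gamma<c_p$, the proof of Theorem~\ref{thm:main}(a) applies with
  $\A\bd=\bb$ in place of $\Omeg_\Lambda\bd=\Omeg_\Lambda\omeg$: it
  suffices to test $0$ and all placements of the vectors in $\mathcal D$.

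  Let $\gamma>c_p$. Fix a rational $\kappa>0$ so small that
  $\theta:=(1+3\kappa)^{-1/(1-p)}$ satisfies $2\theta^p>1+3\kappa$. For an
  X3C instance, consider the equations $\sum_{C\ni a}x_C=1$. An exact
  cover gives a solution with $\norm{\x}_p^p=k$. Conversely, let $\x$ be a
  solution with $\norm{\x}_p^p\leq k+\kappa$. The $3k$ sums
  $\sum_{C\ni a}\abs{x_C}^p$ are each at least $1$, and they add up to
  $3\norm{\x}_p^p$. So each is at most $1+3\kappa$, and
  \[
    1\leq\sum_{C\ni a}\abs{x_C}\leq(1+3\kappa)\max_{C\ni a}\abs{x_C}^{1-p}.
  \]
  Thus every element lies in a triple with $\abs{x_C}\geq\theta$, and by
  the choice of $\kappa$ it lies in only one. These triples form an exact
  cover.

  Now fix $\A$, $\bb$, $\bd$ and $j$ as in the proof of
  Theorem~\ref{thm:main}(b), and an integer $L_0$ with
  $2^{-L_0p}\leq\kappa/4$. For $L>L_0$, consider the ternary system
  \[
    \A\y=\bb,\qquad\bH\bv=y_j\e_1,\qquad
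    \sum_{C\ni a}x_C=v_{L-L_0}\quad\text{for all }a .
  \]
  Put $W:=\abs{2^{L_0-L}d_j}^p$ and $G:=\norm{(\bd,d_j\h)}_p^p+kW$. If an
  exact cover exists, the system has a solution of value $G$. Otherwise
  every solution has value above $G+\kappa W$. Choose $L=O(\log(k+1))$
  such that $G+\kappa W<\gamma$.

  Each additional variable that is set equal to $v_{L+1}$ increases $G$ by
  $2^{-L_0p}W$. This step is at most $\kappa W/4$ and at least inverse
  polynomial in $k$. So polynomially many such variables move $G$ into the
  middle half of the interval $(\gamma-\kappa W,\gamma)$. Evaluating the
  $p$-th powers to inverse polynomial accuracy, we find in polynomial time
  a number of variables that puts $G$ inside this interval. The resulting
  system has a solution of value at most $\gamma$ if and only if an exact
  cover exists.
\end{proof}

\section{Conclusions}\label{sect:conclusions}

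Corollaries~\ref{cor:ones} and~\ref{cor:pbig} mark the limits of the
hardness theorem of \cite{TGP14}, assuming $\P\neq\NP$. For ternary or
bipolar operators and a binary signal with a single one, that theorem
extends to approximation within $(1-\varepsilon)n^{1-1/p}$ for every
$p>1$, but not to the factor $n^{1-1/p}$, and not to any $p\leq1$. For
$p\leq1$ and ternary operators, hardness returns once the number of ones
exceeds $c_p$. The number needed grows like $2/(p\ln(1/p))$ as $p\to0$,
for both ternary and bipolar operators.

The algorithm below the threshold is mainly of theoretical interest,
since our bound $m_\gamma$ on its exponent grows without limit as $\gamma$
approaches $c_p$. We have not settled the boundary case $\gamma=c_p$ for
$p<1$, and we know no closed form for $c_p$ at any $p<1$. For bipolar
operators, we have located the threshold only asymptotically. The
remaining question of \cite{TGP14}, whether the decision version belongs
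to \NP{} for integer $p\geq3$, is not addressed here.

\begin{thebibliography}{99}

\bibitem{NDEG13}
S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval,
``The cosparse analysis model and algorithms,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~34, pp.~30--56, 2013.

\bibitem{TGP14}
A.~M. Tillmann, R.~Gribonval, and M.~E. Pfetsch,
``Projection onto the cosparse set is NP-hard,''
in \emph{Proc. ICASSP}, 2014, pp.~7148--7152; arXiv:1303.5305.

\bibitem{GNEGD14}
R.~Giryes, S.~Nam, M.~Elad, R.~Gribonval, and M.~E. Davies,
``Greedy-like algorithms for the cosparse analysis model,''
\emph{Linear Algebra Appl.}, vol.~441, pp.~22--60, 2014; arXiv:1207.2456.

\bibitem{GJY11}
D.~Ge, X.~Jiang, and Y.~Ye,
``A note on the complexity of $L_p$ minimization,''
\emph{Math. Program.}, vol.~129, pp.~285--299, 2011.

\bibitem{CGWWYY17}
Y.~Chen, D.~Ge, M.~Wang, Z.~Wang, Y.~Ye, and H.~Yin,
``Strong NP-hardness for sparse optimization with concave penalty
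functions,'' in \emph{Proc. ICML}, 2017; arXiv:1501.00622.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson,
\emph{Computers and Intractability}, W.~H. Freeman, 1979.

\bibitem{N95}
B.~K. Natarajan,
``Sparse approximate solutions to linear systems,''
\emph{SIAM J. Comput.}, vol.~24, pp.~227--234, 1995.

\bibitem{AK95}
E.~Amaldi and V.~Kann,
``The complexity and approximability of finding maximum feasible
subsystems of linear relations,''
\emph{Theoret. Comput. Sci.}, vol.~147, pp.~181--210, 1995.

\bibitem{ABSS97}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk,
``The hardness of approximate optima in lattices, codes, and systems of
linear equations,''
\emph{J. Comput. System Sci.}, vol.~54, pp.~317--331, 1997.

\bibitem{AV97}
N.~Alon and V.~H. V\~u,
``Anti-Hadamard matrices, coin weighing, threshold gates, and
indecomposable hypergraphs,''
\emph{J. Combin. Theory Ser. A}, vol.~79, pp.~133--160, 1997.

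\bibitem{H94}
J.~H\aa stad,
``On the size of weights for threshold gates,''
\emph{SIAM J. Discrete Math.}, vol.~7, pp.~484--492, 1994.

\bibitem{NW78}
A.~Nijenhuis and H.~S. Wilf,
\emph{Combinatorial Algorithms}, 2nd ed., Academic Press, 1978.

\bibitem{BGLR93}
M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell,
``Efficient probabilistically checkable proofs and applications to
approximation,'' in \emph{Proc. STOC}, 1993, pp.~294--304.

\end{thebibliography}
\end{document}
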